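# Empirical dynamics from fewer measurements than initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical dynamics seeks the differential equation behind longitudinal data without specifying its form. We show that if scalar trajectories solve an analytic equation of order $k$ with bounded initial values, then $\lceil k/2\rceil+1$ noisy measurements per subject determine their entire law. The equation, the distribution of the initial values and the error distribution are all unknown. Uniqueness holds among all continuous processes, so the same data also verify that an equation exists. Fewer than $\lceil k/2\rceil$ measurements do not suffice. For trajectories with $p$ components, $k/2$ is replaced by $kp/(p+1)$. The reduction fails for unbounded initial values and for mixtures of equations. The proof constructs test functions that depend on few time points, vanish on the solutions and are positive elsewhere, up to exponentially small errors. We obtain a consistent estimator and a consistent goodness-of-fit test.

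## 1. Introduction

Longitudinal studies often record a few noisy values for each of many subjects. Müller and Yao (2010), building on Liu and Müller (2009), showed that such data suffice to estimate a first order linear differential equation for a Gaussian process. They also estimated a coefficient of determination, which measures how closely individual trajectories obey the equation. Their motivation was that methods which fit a prescribed equation [Ramsay et al. (2007)] lack nonparametric alternatives and diagnostics. They noted that higher order equations can be formulated, but doubted that sparse data could support them.

Later work has mostly kept to first order. Verzelen, Tao and Müller (2012) treat nonlinear equations for densely observed curves. Short segments of trajectories have been analyzed under monotonicity [Dawson and Müller (2018)] or Gaussianity [Zhou and Müller (2024)]. Rates for nonparametric vector fields are given by Schötz (2024) and by Yi, Balakrishnan and Mena (2026), and Lagemann et al. (2026) identify parametric dynamics with the help of covariates. When the equation is known and linear, recovering the distribution of the initial values is a problem of tomography [Beran and Hall (1992), Zeng et al. (2016)].

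We ask how many measurements per subject are needed when the equation is nonlinear, of arbitrary order, and not even known to exist. On a short interval, a scalar equation of order $k$ imposes no relation on $k$ values of a trajectory, which suggests that $k+1$ values are required. We show that about half as many are enough, and we determine the minimal number to within one. We are not aware of an earlier nonparametric result that identifies a nonlinear equation from fewer measurements per subject than its order.

The proof follows the strategy of the support theorems for analytic Radon transforms of Boman and Quinto (1987), and uses the analytic symbol estimates of Boutet de Monvel and Krée (1967) and Sjöstrand (1982). Such support theorems concern measures on a given finite-dimensional manifold. Here the competing law may live anywhere in function space, and the main new step is to force it onto the manifold of solutions. We prove all the analytic estimates that we use.

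The data model is as follows. Let $X_1,\dots,X_n$ be independent copies of an $\mathbb R^p$-valued process $X$ with continuous paths on $\mathcal T=[0,1]$. We observe times $T_{ij}$ and values

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

The vectors $T_i=(T_{i1},\dots,T_{im})$ are i.i.d., as are the errors. Times, errors and trajectories are independent.

Section 2 gives the identification results, and Section 3 treats estimation and testing. An illustration is in Section 4 and a discussion in Section 5. The Appendix contains preliminary details, the estimation procedure, auxiliary results and the proofs.

## 2. Empirical dynamics of higher order

### 2.1. The dynamic equation

For a smooth process, call $S(t)=(X(t),X^{(1)}(t),\dots,X^{(k-1)}(t))$ the state at time $t$. The empirical equation of order $k$ is

$$X^{(k)}(t)=f(t,S(t))+Z(t),\qquad f(t,s)=E\{X^{(k)}(t)\mid S(t)=s\}. \tag{2}$$

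The equation of Müller and Yao (2010) is the Gaussian case with $k=p=1$. Their coefficient of determination equals one when the drift $Z$ vanishes, that is, when every trajectory solves

$$x^{(k)}=f(t,x,\dots,x^{(k-1)}). \tag{3}$$

We use the following assumptions.

**(A1)** $T_i$ has a density that is positive on a neighborhood of the diagonal of $\mathcal T^m$.

**(A2)** $E\varepsilon=0$, and $Ee^{a|\varepsilon|}<\infty$ for some $a>0$.

**(A3)** $X=g(\cdot,U)$, where $U$ takes values in a compact set $\mathcal U\subset\mathbb R^d$ and $g$ is real analytic near $\mathcal T\times\mathcal U$. For some $t_0\in(0,1)$, the map
$$u\mapsto(g,\partial_tg,\dots,\partial_t^{k-1}g)(t_0,u)$$
is injective on $\mathcal U$ and has injective derivative there.

Assumption (A1) allows each subject to be followed for only a short time. Assumption (A3) holds whenever the trajectories solve (3) with $f$ analytic and $(t,S(t))$ stays in a compact subset of the domain of $f$: take $U=S(t_0)$. It also covers hidden states and subject-specific parameters, provided that $S(t_0)$ determines them in the stated sense. The law of $U$ on $\mathcal U$ is arbitrary.

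### 2.2. Identification

Put
$$J=\Big\lceil\frac{kp}{p+1}\Big\rceil ,$$
so that $J=\lceil k/2\rceil$ for scalar trajectories.

**Theorem 1.** *Assume (A1)–(A3) and $m\ge J+1$. Let $\tilde X$ be any process with continuous paths, observed according to (1) with errors $\tilde\varepsilon$ that satisfy (A2). If the two models give the same distribution of the data, then $\tilde X$ has the same law as $X$, and $\tilde\varepsilon$ has the same law as $\varepsilon$.*

The process $\tilde X$ is not assumed to be smooth, bounded or finite-dimensional, or to solve any equation. If $X$ solves (3) with $f$ analytic, the data therefore establish that $Z\equiv0$. They also determine $f$ on the support of $(t,S(t))$ and the distribution of the initial values. Since the whole law is identified, so is the conditional law of a subject's future trajectory given any number of its measurements.

### 2.3. Interpretation and limits

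The value of $J$ reflects that the time of a measurement carries information. Consider the trajectory that maximizes $\sum_{j\le J}c_j\cdot x(t_j)$ over the population. Differentiating the maximum in $c_j$ and $t_j$ reveals both $x(t_j)$ and $c_j\cdot x'(t_j)$. At the edge of the population, each measurement thus supplies $p+1$ of the $kp$ state coordinates. One further measurement detects departures from the equation. The proof applies this idea at the edge of the set on which two candidate laws differ.

The next result shows that $J$ measurements are necessary. It also shows that Theorem 1 does not follow from counting dimensions. The $m$-point marginals of $X$ are the laws of $(X(t_1),\dots,X(t_m))$. Processes with the same $m$-point marginals cannot be distinguished in model (1), even without errors.

**Theorem 2.**

*(a) If $m<J$, there are two different laws that satisfy (A3) and have the same $m$-point marginals. There is also a law that satisfies (A3), and so has $Z(t_0)=0$, whose $m$-point marginals are those of a law with $E|Z(t_0)|^2>0$.*

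*(b) Let $p=1$ and $k\ge2$. There is a distribution of $S(0)$, with all moments finite, for which the solutions of*
$$x^{(k)}=\sin(x^{(k-1)}+\alpha)$$
*have the same $(k-1)$-point marginals for every $\alpha\in\mathbb R$.*

*(c) Let $p=1$. There are two mutually singular laws with the same $k$-point marginals, each of which is a finite mixture of laws satisfying (A3).*

Thus at least $k$ measurements are needed if boundedness is dropped, and at least $k+1$ if subpopulations may follow different equations.

## 3. Asymptotic properties

Appendix A.2 defines a discrepancy $D_n(P,P_\varepsilon)$ between the data and a candidate pair of laws for $X$ and $\varepsilon$. It also defines an estimator $(\hat P,\hat P_\varepsilon)$, which uses no knowledge of $k$, $g$ or the error law.

To estimate the equation, let $\mathcal F$ be a closed, uniformly bounded and equicontinuous class of functions, and let $\hat f$ minimize
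$$\iint|x^{(k)}(t)-f(t,x(t),\dots,x^{(k-1)}(t))|^2\,dt\,d\hat P(x)$$
over $f\in\mathcal F$.

For testing, let $\mathcal H$ be a weakly compact set of pairs $(P,P_\varepsilon)$ satisfying (A2) and (A3), with all $P$ carried by one compact set of continuous curves. One example is a parametric equation with compact parameter set and unspecified distribution of initial values in a fixed compact set. A nonparametric example consists of all equations (3) with states in a fixed box and $f$ holomorphic and bounded by a given constant on a fixed complex neighborhood. Compactness then follows from Montel's theorem. In both examples one may allow all centered errors with $Ee^{a|\varepsilon|}\le2$, for a fixed $a$.

**Theorem 3.** *Assume (A1), (A2) and $m\ge J+1$.*

*(a) Under (A3), almost surely $\hat P$ converges weakly to the law of $X$ on $C^r(\mathcal T)$ for every $r$, and $\hat P_\varepsilon$ converges weakly to the error law. If $X$ solves (3) with $f\in\mathcal F$, and $P_t$ is the law of $S(t)$, then*
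$$\iint|\hat f(t,s)-f(t,s)|^2\,dP_t(s)\,dt\to0\quad\text{almost surely}.$$

*(b) The test that rejects when*
$$\inf_{\mathcal H}D_n>n^{-1/2}\{2+\sqrt{8\log(1/\alpha)}\}$$
*has level at most $\alpha$ for every $n$. If the true pair of laws is not in $\mathcal H$, the test almost surely rejects for all large $n$, whatever the continuous process $X$.*

## 4. Application to compartment models

In a linear model with $q$ compartments, the concentration of a drug typically has the form
$$X(t)=\sum_{l=1}^qA_le^{-B_lt}.$$
Let all $2q$ parameters vary between subjects, within a compact subset of $\{A_l>0,\ B_1<\dots<B_q\}$. Up to sign, the derivatives of orders $0,\dots,2q-1$ at $t_0$ are the moments of the measure $\sum_lA_le^{-B_lt_0}\delta_{B_l}$. These moments determine the measure, and their Jacobian reduces to a confluent Vandermonde matrix. Hence (A3) holds with $k=2q$.

By Theorem 1, three measurements per subject suffice for two compartments and four for three compartments. In these cases each subject has four and six parameters, respectively. The analyst need not know that the curves are sums of exponentials, because no other continuous process produces the same data distribution.

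## 5. Discussion

The minimal number of measurements under (A3) is $J$ or $J+1$. When $J=1$ it is two, since $\cos U$ and $\cos(U+t)$, with $U$ uniform on $[0,2\pi]$, have the same one-point marginals. We have not decided between the two values when $J\ge2$.

Theorem 3 provides no rate, and we have not addressed computation. The proof rests on analytic continuation, so slow convergence should be expected. We do not know whether analyticity can be weakened to smoothness. For the related support theorems it cannot [Boman (1993)].

## Appendix

Throughout, $a\cdot b=\sum a_lb_l$, also for complex vectors, and $x[s,t]=\{x(t)-x(s)\}/(t-s)$.

### A.1. An interpolation property

Assume (A3), and put $D=J(p+1)$. For $c_1,\dots,c_J\in\mathbb R^p\setminus\{0\}$ and distinct $t_1,\dots,t_J\in(0,1)$, define
$$\Pi x=\big(x(t_j),\ c_j\cdot x'(t_j)\big)_{j\le J}.$$
By Hermite interpolation, $\Pi$ maps the real polynomials onto $\mathbb R^D$. We need the following property.

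**(I)** For $(c,t)$ in a nonempty open set, $u\mapsto\Pi g(\cdot,u)$ is injective on $\mathcal U$ and has injective derivative there.

To see this, note that $J\ge p(k-J)$. We can therefore take the $c_j$ to be coordinate vectors, each used at least $k-J$ times. With any distinct nodes $\tau_j\in(0,1)$, the map $\Pi$ is then injective on polynomials of degree less than $k$, because each component of an element of its kernel has $k$ zeros counted with multiplicity. Injectivity holds uniformly for nearby $(c,\tau)$.

Let $\Delta$ be a difference $g(\cdot,u)-g(\cdot,u')$ or a directional derivative of $g$ in $u$, and let $s$ be the norm of its state at $t_0$. By (A3) and compactness, $\sup|\Delta^{(k)}|\le Cs$. Hence $\tau\mapsto\Delta(t_0+\epsilon\tau)$ is a polynomial of degree less than $k$ with norm at least $\epsilon^{k-1}s/C$, plus a remainder with $C^1$ norm at most $C\epsilon^ks$. For $t_j=t_0+\epsilon\tau_j$ with $\epsilon$ small, $\Pi\Delta=0$ thus forces $s=0$. This proves (I).

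### A.2. Estimation procedure

Let $\chi(\tau,v)$ be the characteristic function of $Y_i=(Y_{i1},\dots,Y_{im})$ given $T_i=\tau$, under a candidate pair $(P,P_\varepsilon)$. With $G$ the standard Gaussian measure on $\mathbb R^m\times\mathbb R^{mp}$, set
$$D_n^2(P,P_\varepsilon)=\int\Big|\frac1n\sum_{i=1}^ne^{\mathrm iz\cdot T_i}\{e^{\mathrm iv\cdot Y_i}-\chi(T_i,v)\}\Big|^2dG(z,v).$$

For $b\in\mathbb N$, let $\mathcal P_b$ consist of the pairs with two properties:

- the curves extend holomorphically, with bound $b$, to the complex $1/b$-neighborhood of $\mathcal T$;
- the errors are centered and satisfy $Ee^{|\varepsilon|/b}\le2$.

These sets increase with $b$ and are weakly compact. Take the smallest $b\le n$ for which $\min_{\mathcal P_b}D_n\le n^{-1/2}\log n$, or $b=n$ if there is none. Let $(\hat P,\hat P_\varepsilon)$ minimize $D_n$ over this $\mathcal P_b$.

### A.3. Auxiliary results

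**Lemma 1.** *Under the hypotheses of Theorem 1, the error laws agree. The paths of $X$ and $\tilde X$ extend holomorphically to a fixed complex neighborhood of $\mathcal T$, with a common nonrandom bound. All their $m$-point marginals agree.*

For the next two lemmas, let $(\mathcal B,\|\cdot\|)$ be a complex normed space and $\Pi:\mathcal B\to\mathbb C^D$ a linear map. For $w,\zeta\in\mathbb C^D$ of norm less than $\rho$, suppose we are given holomorphic maps $\gamma(w)\in\mathcal B$ and $\Phi(x,\zeta)\in\mathbb C^D$, the latter linear in $x$, such that

$$\gamma(0)=0,\quad \Pi\gamma(w)=w,\quad \|\gamma(w)\|\le M,\quad \Phi(x,0)=\Pi x,\quad |\Phi(x,\zeta)|\le M\|x\|. \tag{4}$$

Every small $x$ can be written as $x=\gamma(u)+y$, with $u=\Pi x$ and $y\in\ker\Pi$. An *amplitude* is a bounded holomorphic function $a(x,w,\zeta)$ on $\|x\|,|w|,|\zeta|<\rho$. Define
$$\psi(x,w,\zeta)=\zeta\cdot\Phi(\gamma(w)-x,\zeta),$$
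$$\mathcal I_h[a](x)=(\pi h)^{-D}\int_{|w|\le r}e^{-\psi(x,w,\bar w)/h}a(x,w,\bar w)\,dw,$$
where $dw$ is Lebesgue measure on $\mathbb C^D$.

We use two systems of coordinates $(q,\xi)$ in which $\psi=q\cdot\xi$. The first is

$$q=\Phi(\gamma(w)-x,\zeta),\qquad \xi=\zeta. \tag{5}$$

The second is available when $x=\gamma(u)$:

$$q=w-u,\qquad \xi_l=\zeta\cdot\Phi\Big(\int_0^1\partial_l\gamma(u+sq)\,ds,\ \zeta\Big). \tag{6}$$

**Lemma 2.** *There are $r,\delta,C>0$, depending only on $D,\rho,M$, such that for $|a|\le1$, $\|x\|\le\delta$, $0<h\le1$ and $N\ge1$,*
$$\Big|\mathcal I_h[a]-\sum_{\nu<N}h^\nu I_\nu[a]\Big|\le C^NN!\,h^N,\qquad |I_\nu[a]|\le C^{\nu+1}\nu!.$$
*In either system of coordinates,*

$$I_\nu[a]=\sum_{|\beta|=\nu}\frac1{\beta!}\,\partial_q^\beta\partial_\xi^\beta\Big\{a\det\frac{\partial(w,\zeta)}{\partial(q,\xi)}\Big\}\Big|_{q=\xi=0}. \tag{7}$$

*In particular, $I_0[a](x)=a(x,\Pi x,0)$.*

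We will correct the terms with $\nu\ge1$ by amplitudes that are affine in $x$. Let $L_w=\mathrm{id}-\gamma'(w)\Pi$, which is a projection onto $\ker\Pi$. Consider

$$b(x,w)=A(w)+B(w)L_w\{x-\gamma(w)\}, \tag{8}$$

where $A(w)$ is a scalar and $B(w)$ is a bounded linear functional on $\ker\Pi$. Then $I_0[b](\gamma(u)+y)=A(u)+B(u)y$.

Given $a$, put $F_0=I_0[a]$. By the last identity there are unique $b_1,b_2,\dots$ of the form (8), found recursively, such that each

$$F_\nu=I_\nu[a]-\sum_{l=1}^\nu I_{\nu-l}[b_l],\qquad \nu\ge1, \tag{9}$$

vanishes at $y=0$ together with its first derivative in $y$.

**Lemma 3.** *There are $r,\delta,C>0$, depending only on $D,\rho,M$, such that for $|a|\le1$, $\nu,N\ge1$ and $0<h\le1$,*

$$|b_\nu(x,w)|\le C^\nu\nu!\,(1+\|x\|),\qquad |w|\le r,\ x\in\mathcal B, \tag{10}$$

$$|F_\nu(x)|\le C^\nu\nu!\,\|y\|^2,\qquad \|x\|\le\delta, \tag{11}$$

$$\Big|\mathcal I_h\Big[a-\sum_{\nu=1}^Nh^\nu b_\nu\Big]-\sum_{\nu=0}^Nh^\nu F_\nu\Big|\le(CNh)^N,\qquad \|x\|\le\delta. \tag{12}$$

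The last lemma is a variant of sampling with a Gaussian multiplier [Schmeisser and Stenger (2007)].

**Lemma 4.** *Let $0<H\le\rho\le1/8$ and $\sigma_l=(l+\frac12)H$ for $l\in\mathbb Z$. Let $v$ be holomorphic with $|v|\le1$ on $|z|<8\rho$. For integers $1\le\nu\le1/H$,*
$$\sup_{|\tau|\le2\nu H\rho}|v(\tau)|^2\le C^\nu\Big\{\sum_{|\sigma_l|\le4\rho}\frac{|v(\sigma_l)|^2}{1+l^2}+e^{-c/H}\Big\},$$
*where $C,c>0$ depend only on $\rho$.*

### A.4. Technical proofs

**Proof of Lemma 1.** By (A1) and continuity, the conditional characteristic functions of $Y_i$ agree for all times near the diagonal. We argue as in Kotlarski (1967). Let $\chi(v,v')$ be the joint characteristic function of two measurements at the same time, and $\varphi$ that of the error. Near the origin,
$$\frac{\chi(v,v')}{\chi(v+v',0)}=\frac{\varphi(v)\varphi(v')}{\varphi(v+v')}.$$
The logarithmic gradient in $v'$ at $v'=0$ is $-\nabla\log\varphi(v)$. By (A2), $\varphi$ is real analytic, so it is determined everywhere and is nonzero on a dense set. Dividing by it shows that the $m$-point marginals agree near the diagonal.

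Consider one component of the processes, and fix $t_*\in\mathcal T$. By (A3), $X$ is holomorphic and bounded by $B$ on $|z-t_*|<\rho$, where $B$ and $\rho$ do not depend on $t_*$. We take $\rho$ so small that the two-point marginals agree at real times in this disc.

For an integer $q\ge1$, the map $X(t)^q\mapsto\tilde X(t)^q$ then extends to an isometry of the closed linear spans in $L^2$. Applying it to the Taylor series of $X^q$ gives
$$\tilde X(t)^q=\sum_lA_{ql}(t-t_*)^l,\qquad \|A_{ql}\|_{L^2}\le B^q\rho^{-l}.$$
These series converge almost surely on the disc. The case $q=1$ gives the holomorphic extension of $\tilde X$. The general case gives $\|\tilde X(z)^q\|_{L^2}\le2B^q$ for $|z-t_*|\le\rho/2$. Letting $q\to\infty$ yields $|\tilde X(z)|\le B$ almost surely.

Finitely many of these discs cover $\mathcal T$. All mixed moments are analytic in the times, so the equality of the marginals extends to $\mathcal T^m$. ∎

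**Proof of Lemma 2.** On $|w|,|\zeta|\le4r$, both (5) and (6) differ from $(w,\zeta)$ by $O(r^2+\|x\|)$. Choose $r$ and then $\delta$ to make this at most $r/100$. By Cauchy's inequality and the contraction principle, each change of coordinates has a holomorphic inverse, with bounded Jacobian, on $|q|,|\xi|<2r$.

Write $\tilde a$ for the expression in braces in (7). Up to a constant, $\mathcal I_h[a]$ is the integral of the closed form $h^{-D}e^{-q\cdot\xi/h}\tilde a\,dq\wedge d\xi$ over the image of $\{\zeta=\bar w,\ |w|\le r\}$. Deform this image linearly to $\{(q,\xi)=(w,\bar w)\}$. On the boundary, $\operatorname{Re}q\cdot\xi\ge r^2/2$ throughout the deformation. Stokes' theorem gives
$$\mathcal I_h[a]=(\pi h)^{-D}\int_{|w|\le r}e^{-|w|^2/h}\,\tilde a(w,\bar w)\,dw+O(e^{-c/h}).$$

Replace $\tilde a$ by its Taylor polynomial of degree less than $2N$, and extend the integral to $\mathbb C^D$. By Cauchy's inequality, each step costs at most
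$$C^Nh^{-D}\int|w|^{2N}e^{-|w|^2/h}\,dw\le C_1^NN!\,h^N.$$
Also $e^{-c/h}\le N!(h/c)^N$. The normalized Gaussian integral of $w^\beta\bar w^{\beta'}$ is $\beta!\,h^{|\beta|}$ if $\beta=\beta'$, and zero otherwise. This gives the expansion and (7), and Cauchy's inequality bounds $I_\nu$. The two systems give the same coefficients because asymptotic expansions are unique. ∎

**Proof of Lemma 3.** Write $I=\sum h^\nu I_\nu$, a formal series. For a holomorphic pair $V=(A,B)$, put
$$b_V=hA(w)+B(w)L_w\{x-\gamma(w)\},$$
$$\mathcal RV(u)=\big(h^{-1}I[b_V],\ d_yI[b_V]\big)\big|_{x=\gamma(u)}.$$
The expansion in Lemma 2 may be differentiated in $x$, by Cauchy's inequality. Differentiating under the integral therefore shows that the two components of $\mathcal RV$, the second evaluated in the direction $y$, are

$$I[A]+h^{-1}I[Be],\qquad I[By]+I[\phi A]+h^{-1}I[\phi Be]. \tag{13}$$

Here $e=L_w\{\gamma(u)-\gamma(w)\}$ and $\phi=\zeta\cdot\Phi(y,\zeta)$.

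Evaluate (13) in the coordinates (6). There $V(w)=V(u+q)$ does not depend on $\xi$, so $I_\nu$ differentiates $V$ at most $\nu$ times. Since $L_w\gamma'(w)=0$, we have $e=O(|q|^2)$. In the terms containing $e$, it follows that $I_0$ and $I_1$ vanish and that $I_\nu$ differentiates $V$ at most $\nu-2$ times. Finally, $I_0[\phi A]=0$. The Leibniz rule and Cauchy's inequality now give
$$\mathcal R=\mathrm{id}+\sum_{\nu\ge1}h^\nu R_\nu,\qquad R_\nu=\sum_{|\beta|\le\nu}r_{\nu\beta}(u)\,\partial^\beta,\qquad \|r_{\nu\beta}\|\le C^\nu(\nu-|\beta|)!,$$
on a fixed ball $|u|<s_0\le1$.

Let $\|V\|_s$ be the supremum over $|u|<s$. For $s'<s\le s_0$,

$$\|R_\nu V\|_{s'}\le\Big(\frac{C\nu}{s-s'}\Big)^\nu\|V\|_s. \tag{14}$$

A product $R_{\nu_1}\cdots R_{\nu_l}$ with $\sum\nu_i=\nu$ satisfies the same bound: allot the fraction $\nu_i/\nu$ of $s-s'$ to the $i$th factor. There are fewer than $2^\nu$ such products. The coefficients of the formal Neumann series $\mathcal R^{-1}$ therefore satisfy (14) with $2C$ in place of $C$.

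Let $b_\nu$ have coefficients $A_\nu,B_\nu$ in (8), and put $B_0=0$. The conditions that define the $b_\nu$ say that $V=\sum_{\nu\ge0}h^\nu(A_{\nu+1},B_\nu)$ solves
$$\mathcal RV=\big(h^{-1}(I[a]-I_0[a]),\ d_y(I[a]-I_0[a])\big)\big|_{x=\gamma(u)}.$$
By Lemma 2, the coefficient of $h^\nu$ on the right is at most $C^{\nu+1}\nu!$ on a fixed ball. Applying $\mathcal R^{-1}$ and using $\nu^\nu\le e^\nu\nu!$ gives (10) on a smaller ball.

Now apply Lemma 2 to $a$ and the $b_l$, with $\rho$ reduced to the radius of that ball. This fixes $r$. Since $l!\,(\nu-l)!\le\nu!$, it gives $|F_\nu|\le C^\nu\nu!$ near the origin. The Schwarz lemma for $\lambda\mapsto F_\nu(\gamma(u)+\lambda y)$, which has a double zero, yields (11). Expanding $\mathcal I_h[a]$ through order $N$ and $\mathcal I_h[b_l]$ through order $N-l$ yields (12). ∎

**Proof of Lemma 4.** Write $\operatorname{sinc}z=\sin z/z$. Let $R\in[3\rho,4\rho]$ be a multiple of $H$. Integrate
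$$\frac{v(z)}{z-\tau}\,\frac{\cos(\pi\tau/H)}{\cos(\pi z/H)}\,e^{-(z-\tau)^2/H}\operatorname{sinc}\frac{z-\tau}{H}$$
around the square with vertices $\pm R\pm\mathrm iR$. On this contour $|\cos(\pi z/H)|\ge ce^{\pi|\operatorname{Im}z|/H}$. The integrand is therefore at most
$$C^\nu\exp[-\{(\operatorname{Re}z)^2+|\operatorname{Im}z|\}/H]\le C^\nu e^{-c/H}.$$

If $\tau$ is not a node, the residue at $\tau$ is $v(\tau)$. The residue at $\sigma_l$ has modulus
$$\Big|v(\sigma_l)\,e^{-(\sigma_l-\tau)^2/H}\operatorname{sinc}\frac{\sigma_l-\tau}{H}\operatorname{sinc}\frac{\pi(\sigma_l-\tau)}{H}\Big|\le\frac{C^\nu|v(\sigma_l)|}{1+l^2}.$$
The residue theorem and the Cauchy–Schwarz inequality give the claim, which extends to the nodes by continuity. ∎

**Proof of Theorem 1.** By Lemma 1, both laws are carried by a compact subset of the space $\mathcal B$ of bounded holomorphic $\mathbb C^p$-valued functions on a small convex neighborhood $\Omega$ of $\mathcal T$. Write $\|\cdot\|_\infty$ for its norm. Let $\eta$ be the law of $\tilde X$ minus the law of $X$, and suppose that its support $K$ is not empty. Outside the compact set $\mathcal M=\{g(\cdot,u):u\in\mathcal U\}$, the measure $\eta$ is nonnegative.

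By Lemma 1 and analytic continuation in the times,

$$\int\exp\Big\{\sum_{j\le J}c_j\cdot x(z_j)\Big\}\,a(x)\,d\eta(x)=0 \tag{15}$$

for all $c_j\in\mathbb C^p$ and $z_j\in\Omega$, whenever $a$ is a polynomial in $x(z_1),\dots,x(z_J)$ and one further value $x(s)$. In particular, the $\mathcal B$-valued integral of $x\exp\{\cdots\}$ vanishes at every $s$. Hence (15) also holds for every continuous affine function $a$ on $\mathcal B$.

*Step 1: an exposed trajectory.* The function
$$W(c,t)=\max_{x\in K}\sum_{j\le J}c_j\cdot x(t_j)$$
is locally Lipschitz. By Rademacher's theorem it is differentiable at some $(c,t)$ with property (I). Fix this point and put $\ell(x)=\sum c_j\cdot x(t_j)$. Every maximizer $x$ of $\ell$ on $K$ satisfies $\Pi x=\nabla W(c,t)$. By (I), at most one maximizer lies in $\mathcal M$. Call it $x_0$ if it exists.

Suppose that $x_1\notin\mathcal M$ is a maximizer. Choose $s\in\mathcal T$ and a continuous $\chi\ge0$ that is positive at $x_1(s)$ and, if $x_0$ exists, vanishes near $x_0(s)$. For small $\epsilon>0$, the function
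$$\{\ell(x)-W(c,t)+\epsilon\}_+\,\chi(x(s))$$
vanishes on $K\cap\mathcal M$ and is positive near $x_1$. Its integral under $\eta$ is thus positive. This is impossible, because it depends on only $J+1$ values of $x$.

So $\ell$ has a unique maximizer $x_0$ on $K$, and $x_0=g(\cdot,u_0)\in\mathcal M$. Subtracting $x_0$ from all curves preserves (15). We may therefore assume that $x_0=0$ and that $\ell<0$ on $K\setminus\{0\}$.

*Step 2: coordinates.* By (I), there are real polynomials $e_l$ such that the map $\Gamma(u,v)=g(\cdot,u)+\sum_lv_le_l$ makes $\Pi\Gamma$ locally invertible at $(u_0,0)$. Put $\gamma=\Gamma\circ(\Pi\Gamma)^{-1}$ and $y=x-\gamma(\Pi x)$. Near the origin, $y=0$ on $\mathcal M$. Hence $\eta\ge0$ on $\{y\ne0\}$ there.

For $\zeta=(\alpha_j,\tau_j)_{j\le J}\in\mathbb C^D$, let
$$\Phi(x,\zeta)=\big(x(t_j+\tau_j),\ c_j\cdot x[t_j,t_j+\tau_j]\big)_{j\le J}.$$
Then

$$\ell(x)+\zeta\cdot\Phi(x,\zeta)=\sum_j(c_j+\alpha_j)\cdot x(t_j+\tau_j). \tag{16}$$

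Choose $\rho\le1/8$ so that $\gamma$ is bounded on $|w|<\rho$ and the discs $|z-t_j|\le8\rho$ lie in $\Omega$, with their real points in $\mathcal T$. For an index $j$, a real $\sigma$ with $0<|\sigma|\le4\rho$, and $0<\theta\le1$, define the norm
$$\|x\|_\theta=|x[t_j,t_j+\sigma]|+\max_{i\le J}\Big\{|x(t_i)|+\sup_{|\tau|\le\theta\rho}|x'(t_i+\tau)|\Big\}.$$
We have $\|x\|_\theta\le C\|x\|_\infty$, and (4) holds in this norm for the map $\Phi(x,\theta\zeta)$. The constants do not depend on $j$, $\sigma$ or $\theta$.

Replacing $\zeta$ by $\theta\zeta$ in both $\Phi$ and $a$ multiplies $I_\nu$ by $\theta^\nu$, by (5) and (7). By (9), it also multiplies $b_\nu$ and $F_\nu$ by $\theta^\nu$. Let $a_\theta$ be the supremum of $|a(x,w,\theta\zeta)|$ over $\|x\|_\theta,|w|,|\zeta|<\rho$. Then (11) gives

$$|F_\nu(x)|\le C^\nu\nu!\,\theta^{-\nu}a_\theta\|y\|_\theta^2,\qquad \|x\|_\infty\le\delta,\ \nu\ge1, \tag{17}$$

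with $C$ and $\delta$ independent of $j$, $\sigma$ and $\theta$.

*Step 3: localization.* Suppose that, for each $(w,\zeta)$, the amplitude $a$ is a polynomial in the values $x(t_i+\tau_i)$ and one further value of $x$. For fixed $\kappa\in(0,1]$, let $\mathcal I^\kappa$ be the integral formed with $\Phi(x,\kappa\zeta)$, and put
$$\Psi_h(x)=e^{\ell(x)/h}\,\mathcal I^\kappa_{h/\kappa}\Big[a(x,w,\kappa\zeta)-\sum_{\nu=1}^Nh^\nu b_\nu\Big],\qquad N=\lfloor\epsilon/h\rfloor.$$
By (16), $\Psi_h$ is an integral over $w$ of functions covered by (15). Hence $\int\Psi_h\,d\eta=0$.

By compactness, $\ell\le-2\omega<0$ on $K\cap\{\|x\|_\infty\ge\delta\}$ for some $\omega$. Choose $\kappa$ so that $|\kappa\bar w\cdot\Phi(\gamma(w)-x,\kappa\bar w)|\le\omega$ for $x\in K$ and $|w|\le r$. Then take $\epsilon$ small relative to $\kappa$.

By (10), $\Psi_h$ is exponentially small on $K\cap\{\|x\|_\infty\ge\delta\}$. On the rest of $K$ we use (12), with $h/\kappa$ in place of $h$, together with $\ell\le0$. This gives

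$$\Big|\int_{\|x\|_\infty\le\delta}e^{\ell/h}\sum_{\nu=0}^Nh^\nu F_\nu\,d\eta\Big|\le C\bar a\,e^{-c/h}, \tag{18}$$

where $\bar a$ bounds both $a_\kappa$ and the values of $|a|$ for $x\in K$. The estimate holds for every sufficiently small $\delta$ and, given $\delta$, every sufficiently small $\epsilon$. Its constants do not depend on $a$, $j$ or $\sigma$.

*Step 4: near the origin, $\eta$ is carried by $\{y=0\}$.* Let $H=\Lambda h$, where the constant $\Lambda$ is chosen below. For $j\le J$ and each node $\sigma=\sigma_l$ with $|\sigma_l|\le4\rho$, take the amplitude $a=G\cdot G$, where
$$G=\frac{\Delta(t_j+\sigma)-\Delta(t_j+\tau_j)}{\sigma},\qquad \Delta=x-\gamma(w).$$
It has the form required in Step 3, with $a_\theta\le C(1+\theta/|\sigma|)^2$ and $\bar a\le CH^{-2}$. Write $F_\nu^{jl}$ for the corresponding functions (9).

Since $y(t_j)=0$, the function $v_j(z)=y(t_j+z)/z$ is holomorphic and uniformly bounded on $|z|<8\rho$. For real $x$ we have $F_0^{jl}=|v_j(\sigma_l)|^2$. By Cauchy's inequality,
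$$\|y\|_\theta\le|v_j(\sigma_l)|+C\max_i\sup_{|z|\le2\theta\rho}|v_i(z)|.$$
Define
$$Q_H=\sum_{j,l}\frac{|v_j(\sigma_l)|^2}{1+l^2},\qquad F=\sum_{j,l}\frac1{1+l^2}\sum_{\nu=0}^Nh^\nu F_\nu^{jl}.$$

Take $\epsilon\le1/\Lambda$, so that $\nu H\le1$ for $\nu\le N$. Apply (17) with $\theta=\nu H$. Then $a_\theta\le C(1+2\nu)^2$ and $h^\nu\nu!\,\theta^{-\nu}\le\Lambda^{-\nu}$. Lemma 4 and the summability of $(1+l^2)^{-1}$ yield
$$|F-Q_H|\le\sum_{\nu\ge1}(C/\Lambda)^\nu\,(Q_H+e^{-c/H}),$$
where $C$ does not depend on $\Lambda$. With $\Lambda=3C$ we obtain
$$\operatorname{Re}F\ge\tfrac12Q_H-\tfrac12e^{-c/H}.$$

Now $F=0$ where $y=0$, and $\eta\ge0$ where $y\neq0$. Summing (18) over $j$ and $l$ with the weights $(1+l^2)^{-1}$ therefore gives, for some $c_1>0$,
$$\int_{\|x\|_\infty\le\delta,\ y\ne0}e^{\ell/h}Q_H\,d\eta\le Ce^{-c_1/h}.$$
If $y\ne0$, then by Riemann sums and analyticity
$$\liminf_{H\to0}\frac{Q_H}{H}\ge c\int_{-4\rho}^{4\rho}|v_1(\sigma)|^2\,d\sigma>0.$$
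So the integrand, multiplied by $e^{c_1/h}$, tends to infinity wherever $\ell>-c_1$. By Fatou's lemma, $\eta$ gives no mass to $\{\|x\|_\infty\le\delta,\ y\ne0,\ \ell>-c_1\}$.

*Step 5: $\eta$ vanishes near the origin.* Decrease $\delta$ so that, on $\|x\|_\infty\le\delta$, the measure $\eta$ is carried by $\{y=0\}$. Apply (18) with $a=A(w)$, an arbitrary polynomial. Since $F_\nu=0$ on $\{y=0\}$ for $\nu\ge1$,
$$\int_{\|x\|_\infty\le\delta}e^{\lambda\ell(x)}A(\Pi x)\,d\eta=O(e^{-c_2\lambda})\qquad\text{as }\lambda\to\infty,$$
where $c_2>0$ does not depend on $A$.

Let $\mathcal O=\{\|x\|_\infty\le\delta,\ \ell>-c_2\}$. The entire function
$$\lambda\mapsto\int_{\mathcal O}e^{\lambda\{\ell(x)+c_2\}}A(\Pi x)\,d\eta$$
has exponential type. It is bounded on the closed left half-plane and, by the previous display, on the positive real axis. The Phragmén–Lindelöf principle in the two remaining quadrants shows that it is bounded, and hence constant. It tends to zero as $\lambda\to-\infty$.

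Thus $\int_{\mathcal O}A(\Pi x)\,d\eta=0$ for every polynomial $A$. Since $\Pi$ is injective on $\{y=0\}$, it follows that $\eta=0$ on $\mathcal O$. This contradicts $0\in K$, so $\eta=0$. ∎

**Proof of Theorem 2.** (a) We use a standard construction for projections of measures; compare Cuesta-Albertos, Fraiman and Ransford (2007). Parametrize the polynomials of degree less than $k$ by their state $u\in\mathbb R^{kp}$ at $t_0$. Then $\sum_{j\le m}c_j\cdot x(t_j)=v(c,t)\cdot u$, where $v$ is a polynomial map in $m(p+1)<kp$ variables. Some nonzero real polynomial $R$ therefore vanishes on the range of $v$.

Let $\varphi\ne0$ be smooth with compact support. The nonzero function $\chi=R(-\partial)\varphi$ satisfies $\int e^{v(c,t)\cdot u}\chi(u)\,du=0$ for all $(c,t)$. Its normalized positive and negative parts give the first pair of laws.

For the second pair, mix each of these with the same third law. Under this law $X^{(k)}$ is a fixed nonzero vector, and $S(t_0)$ is uniform on a closed ball where $\chi<0$. That ball is disjoint from the support of the positive part, so the first mixture satisfies (A3). In the second mixture, $X^{(k)}(t_0)$ takes two values given any state in the ball.

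(b) Let the coordinates $U_0,\dots,U_{k-1}$ of $S(0)$ be i.i.d., with a Schwartz density whose characteristic function $\varphi$ vanishes outside $[-\delta,\delta]$, where $\delta=2^{-k-1}$. The normalized squared modulus of the Fourier transform of a narrow bump function is such a density. The solution has the form
$$X(t)=\sum_{r<k}U_rt^r/r!+W(t,U_{k-1}+\alpha),$$
where $W$ is smooth, $2\pi$-periodic in its second argument and independent of $\alpha$.

Fix $c_j,t_j$ for $j\le k-1$, and put $v_r=\sum_jc_jt_j^r/r!$. Expand $\exp\{\mathrm i\sum_jc_jW(t_j,\vartheta)\}=\sum_la_le^{\mathrm il\vartheta}$. Then
$$Ee^{\mathrm i\sum_jc_jX(t_j)}=\sum_la_le^{\mathrm il\alpha}\varphi(v_{k-1}+l)\prod_{r\le k-2}\varphi(v_r).$$
Suppose that the last product is nonzero, so that $|v_r|\le\delta$ for $r\le k-2$. The monic polynomial $\prod_j(t-t_j)$ vanishes at the nodes, and its coefficients have absolute sum at most $2^{k-1}$. Hence $|v_{k-1}|\le2^{k-1}\delta=1/4$. Only the term $l=0$ remains, and it does not depend on $\alpha$.

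(c) Fix distinct $a_1,\dots,a_{2k+2}>1$. For an index set $I$ of size $k+1$, let
$$X_I(t)=\sum_{i\in I}\frac{W_i}{a_i-t},$$
with $(W_i)_{i\in I}$ uniform on the unit simplex. A difference of two such curves has a numerator of degree less than $k$, so $X_I$ satisfies (A3). The laws of the $X_I$ are mutually singular, because the functions $1/(a_i-t)$ are linearly independent.

For $t_1,\dots,t_k\in\mathcal T$ and small $c_1,\dots,c_k$, put $R(a)=\{1+\sum_jc_j/(a-t_j)\}^{-1}$. The Dirichlet integral gives
$$E\Big\{1+\sum_jc_jX_I(t_j)\Big\}^{-k-1}=\prod_{i\in I}R(a_i).$$
Since $R$ is a ratio of polynomials of degree $k$, the square matrix with rows
$$\big(1,a_i,\dots,a_i^k,\ R(a_i),R(a_i)a_i,\dots,R(a_i)a_i^k\big)$$
is singular. Laplace expansion gives $\sum_I\kappa_I\prod_{i\in I}R(a_i)=0$. Each $\kappa_I$ is a signed product of two Vandermonde determinants, so it is nonzero and does not depend on $(c,t)$.

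Expanding in $c$ shows that all moments of the $k$-point marginals of $\sum_I\kappa_I\operatorname{law}(X_I)$ vanish, including the total mass. These marginals have compact support, so they vanish. The normalized positive and negative parts are the required mixtures. ∎

**Proof of Theorem 3.** At the true pair, $D_n$ is the norm of an average of independent centered Hilbert space variables bounded by 2. Thus $ED_n\le2n^{-1/2}$, and the bounded differences inequality gives

$$\Pr\{D_n>n^{-1/2}(2+s)\}\le e^{-s^2/8}. \tag{19}$$

This proves the statement about the level.

Work on the almost sure event that the empirical law of $(T_i,Y_i)$ converges weakly. Suppose that, along a subsequence, pairs from a fixed $\mathcal P_b$ or from $\mathcal H$ have discrepancy tending to zero. Pass to a further subsequence along which they converge to a pair $(P^*,P_\varepsilon^*)$. The curves are equicontinuous, so the functions $\chi(\tau,v)$ converge uniformly in $\tau$ for each $v$. By dominated convergence,
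$$E\big[e^{\mathrm iz\cdot T_1}\{e^{\mathrm iv\cdot Y_1}-\chi^*(T_1,v)\}\big]=0\qquad\text{for all }z,v.$$
The limit pair therefore generates the true distribution of the data. By Theorem 1, it equals the true pair as soon as either of the two satisfies (A3).

In (b), the limit pair lies in $\mathcal H$ and satisfies (A3). Failure to reject infinitely often would thus put the true pair in $\mathcal H$.

In (a), the true pair satisfies (A3) and lies in some $\mathcal P_{b_0}$. By (19) and the Borel–Cantelli lemma, the estimator eventually lies in $\mathcal P_{b_0}$ and has discrepancy at most $n^{-1/2}\log n$. All its limit points therefore equal the true pair. On the compact set of curves that defines $\mathcal P_{b_0}$, the $C^r$ topologies coincide, which gives convergence in each of them.

Finally, the integrands in the criterion for $\hat f$ are bounded and equicontinuous on this set, so the criterion converges uniformly over $\mathcal F$. Its limit at $\tilde f\in\mathcal F$ is $\iint|\tilde f-f|^2\,dP_t\,dt$, which proves the last claim. ∎
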